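# A Cube-Root Barrier for Unbiased Online-Bandit Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online-bandit strategies solve minimax learning problems by letting a bandit choose the mini-batches of an online learner. The strategies of Roux, Wirth, Pokutta and Kerdreux (2021) bias their loss estimates and reach a dual gap of $\tilde{\mathcal O}(P^{-1/2})$ after $P$ passes over the data. We determine the cost of removing the bias. Our lower bound covers every bandit whose sampling probabilities are ordered like its unbiased importance-weighted estimates, whatever its regularizer, learning rates or amount of uniform exploration. With $n$ data points and mini-batches of size $k$, every such bandit has worst-case expected gap $\Omega(P^{-1/3})$ for up to $(n/k)^2$ passes. This is tight up to a factor $\log^{1/3}(n/k)$. The corresponding regret lower bound holds up to exponentially long horizons. For rules with constant parameters, two data points already force a gap of order $T^{-1/3}$ at every large horizon $T$.

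## 1 Introduction

Consider $n$ data points with convex losses $L(w)=(L_1(w),\dots,L_n(w))\in[0,1]^n$ on a compact convex set $\mathcal W$. Learning with the max loss or the average top-$k$ loss amounts to solving

$$
\min_{w\in\mathcal W}\ \max_{p\in\mathcal S_{n,k}}\ \langle L(w);p\rangle,\qquad \mathcal S_{n,k}=\Big\{p\in[0,1/k]^n : \sum_i p_i=1\Big\}. \tag{OPT}
$$

Roux et al. (2021) solve (OPT) with $k$ loss evaluations per round. Write $N=n/k$. If the learner has worst-case regret $\mathcal O(\sqrt{NT})$, their analysis gives a dual gap of $\tilde{\mathcal O}(\sqrt{N/T})$ after $T$ rounds. (Combine their Theorems C.1 and C.4, dividing the regret in the latter by $k$.)

Both of their bandits distort the importance-weighted estimates, one by implicit exploration and the other by a confidence bonus. Their Appendix A explains why: the pseudo-regret bounds available for simpler bandits do not control the dual gap. That argument rules out one proof, but not the possibility that a better regularizer or exploration schedule attains the same rate with the plain estimates. We show that no symmetric choice does.

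**Contributions.**

1. Every order-preserving bandit has expected dual gap $\Omega((N/T)^{1/3})$ on a problem with affine losses, for $N\lesssim T\le N^3$ (Theorem 3.1). The rate is attained up to $\log^{1/3}N$ (Proposition 3.2).
2. With the usual estimator, every order-preserving bandit has expected regret $\Omega(N^{1/3}T^{2/3})$ against an adaptive adversary, for $N\lesssim T\le 2^{N/4}$ (Theorem 4.1). The closest earlier bound, due to Dani and Hayes (2006), concerns EXP3 alone.
3. For $n=2$ and all large $T$, every monotone rule with constant parameters has expected gap $\Omega(T^{-1/3})$ against some learner with regret $\mathcal O(\sqrt T)$ (Theorem 4.2).

**Outline.** Section 2 defines the class of bandits. Section 3 gives the main construction, and Section 4 treats longer horizons. Section 5 discusses related work and Section 6 concludes. Appendix A contains three lemmas, and Appendix B proves the results.

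**Notation.** The dual gap is
$$\Delta(w',p')=\max_{p\in\mathcal S_{n,k}}\langle L(w');p\rangle-\min_{w\in\mathcal W}\langle L(w);p'\rangle .$$
We write $z_+=\max\{z,0\}$. A quantity in round $t$ is *predictable* if the earlier rounds determine it. Throughout, $\delta=10^{-8}$ and $c_0$ is a sufficiently large absolute constant. We do not optimize constants.

## 2 Unbiased bandits against online learners

In round $t$, the learner chooses $w_t\in\mathcal W$. The bandit chooses $p_t\in\mathcal S_{n,k}$, with positive entries, as a function of the past mini-batches and observed losses. An arbitrary sampler then draws a set $I_t$ of $k$ indices with marginals $\pi_t=kp_t$. The action is $a_t=\frac1k\sum_{i\in I_t}e_i$. The output is the pair of averages $(\bar w,\bar a)$, and we abbreviate $\Delta=\Delta(\bar w,\bar a)$.

The bandit minimizes the *costs* $\ell_{t,i}=1-L_i(w_t)$. The two regrets are

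$$
R^w_T=\max_{w\in\mathcal W}\sum_{t\le T}\langle L(w_t)-L(w);a_t\rangle,\qquad R^p_T=\max_{p\in\mathcal S_{n,k}}\sum_{t\le T}\langle \ell_t;a_t-p\rangle .
$$

Jensen's inequality gives

$$
T\Delta\le R_T^w+R_T^p,\quad\text{with equality for affine losses.} \tag{1}
$$

A learner has *worst-case regret* $R$ if $R_T^w\le R$ for every sequence of mini-batches.

**Estimates.** For a fixed baseline $b\in[0,1]$, define

$$
\hat\ell_{t,i}=b+(\ell_{t,i}-b)\frac{1_{i\in I_t}}{\pi_{t,i}},\qquad X_t=\sum_{s\le t}\hat\ell_s,\qquad M_t=X_t-\sum_{s\le t}\ell_s .
$$

The error $M_t$ is a martingale. The usual cost-based estimator has $b=0$, and the gain-based estimator has $b=1$.

**Assumption 2.1 (Order preservation).** For all $t,i,j$, if $X_{t-1,i}<X_{t-1,j}$, then $p_{t,i}\ge p_{t,j}$.

Subject to this condition, $p_t$ may depend on the whole history in any way.

Follow the Regularized Leader (FTRL) satisfies Assumption 2.1 with any permutation-invariant regularizer, since exchanging two wrongly ordered coordinates would lower its objective. The regularizer may change with time and with the data. Mixing with the uniform distribution also preserves the order. The class therefore contains EXP3, Tsallis-INF and log-barrier FTRL run on these estimates, and their FTRL versions on $\mathcal S_{n,k}$.

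## 3 A lower bound on the capped simplex

Split $[n]$ into sets $A$ and $B$ whose sizes differ by at most one. Put $u_j=1/2$ on $A$ and $u_j=3/4$ on $B$. The problem is

$$
\mathcal W=\prod_{j=1}^n[0,u_j],\qquad L_j(w)=1-w_j . \tag{2}
$$

Thus $\ell_t=w_t$, and $u$ is a best response to every mini-batch. Set

$$
\sigma=(NT^2)^{1/3},\qquad q=(NT)^{-1/2},\qquad Q=6/N .
$$

> **Algorithm 1** (learner for (2), for $b\in\{0,1\}$).
>
> Initially, every $j\in B$ is *under test*. In round $t$, compute $\pi_t$ and play:
>
> 1. For $j\in A$: $w_{t,j}=(1/2-q/\pi_{t,j})_+$.
> 2. For $j$ under test: $w_{t,j}=0$ if $b=0$ and $\pi_{t,j}<q$, and $3/4$ otherwise.
> 3. For a *target* $j$: $w_{t,j}=0$ if $\pi_{t,j}<Q$, and $3/4$ otherwise.
> 4. For every other $j\in B$: $w_{t,j}=3/4$.
>
> The test of $j$ ends after the first round $\nu_j$ in which $|M_{t,j}|\ge\sigma$, or $j$ has had a positive cost at least $T/4$ times, or $t=T$. If $M_{\nu_j,j}\ge\sigma$ and there are fewer than $k$ targets, then $j$ becomes a target. Ties are resolved by index.
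>
> *Safeguard:* once $\sum_{s\le t}\langle u-w_s;a_s\rangle>15\sqrt{NT}$, play $u$ in all remaining rounds.

**Description of Algorithm 1.** A bandit with a small gap rarely samples $B$, so its estimates there are noisy. The targets are indices whose cost it overestimates by $\sigma$.

The learner then raises the losses of the targets. By order preservation, a target cannot be sampled often until its estimate overtakes half of $A$. At that point its true cumulative loss exceeds the optimal level by about $\sigma$. Line 1 keeps the estimates on $A$ from falling behind by chance.

**Theorem 3.1.** *Let $b\in[0,1]$ and $c_0N\le T\le N^3$. For every bandit satisfying Assumption 2.1, there are a problem with affine losses and a learner with worst-case regret $16\sqrt{NT}$ such that*
$$
\mathbb E\,\Delta\ \ge\ \frac{\delta}{4}\Big(\frac{n}{kT}\Big)^{1/3}.
$$

*Proof.* See Appendix B.1. ∎

Against any learner with this regret, the biased strategy of Roux et al. has gap $\tilde{\mathcal O}(\sqrt{n/(kT)})$. The classical remedy of heavy uniform exploration shows that the exponent $1/3$ is exact.

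**Proposition 3.2.** *Let $b=0$, $N\ge2$ and $\gamma=(N\log N/T)^{1/3}\le1/2$. Entropic FTRL on $\mathcal S_{n,k}$ with learning rate $\gamma^2/N$, mixed with a fraction $\gamma$ of the uniform distribution, satisfies $\mathbb ER_T^p\le5\gamma T$. Hence $\mathbb E\Delta\le R/T+5\gamma$ against every learner with worst-case regret $R$.*

*Proof.* See Appendix B.2. ∎

## 4 Longer horizons

In this section $b=0$. Algorithm 1 spends regret of order $T/N$ on its targets, which is why we assumed $T\le N^3$. An unrestricted adversary can recover this amount by charging a high cost to indices ranked ahead of the targets.

**Theorem 4.1.** *Let $c_0N\le T\le2^{N/4}$. For every bandit satisfying Assumption 2.1, there are predictable costs $\ell_t\in[0,1]^n$ such that*
$$
\mathbb E R_T^p\ \ge\ \frac\delta2\,N^{1/3}T^{2/3}.
$$

*Proof.* See Appendix B.3. ∎

For two data points, we consider rules

$$
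p_{t,2}=\varphi(X_{t-1,2}-X_{t-1,1}),\qquad \varphi:\mathbb R\to(0,1)\text{ non-increasing}. \tag{3}
$$

The function $\varphi$ may depend on $T$, and it need not be continuous or symmetric. This covers FTRL with any fixed regularizer and any fixed mixing distribution.

**Theorem 4.2.** *Let $n=2$, $k=1$ and $T\ge c_0$. For every rule (3), there are affine losses on $\mathcal W=[0,1]$ and a learner with worst-case regret $12\sqrt T$ such that $\mathbb E\Delta\ge\frac\delta2T^{-1/3}$.*

*Proof.* See Appendix B.4. ∎

Here the learner drives one estimate away from the other and later brings it back. We place the equilibrium of the game so that the first move pays for the second.

## 5 Related work

**Variance of EXP3.** Auer et al. (2002) observed that the estimates of EXP3 have large variance and introduced a confidence bonus. Neu (2015) obtained high-probability bounds through implicit exploration. Lemma A.1 is the exponential-supermartingale argument behind these methods, with the correction applied by the opponent.

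The closest work is that of Dani and Hayes (2006), who show that EXP3 has regret $\Omega(T^{2/3})$ against an adaptive adversary however it is tuned. The idea of switching an index's cost when its probability crosses a threshold is theirs. Our bounds cover whole classes of algorithms and give the dependence on $n$ and $k$. In Theorems 3.1 and 4.2, the adversary is moreover a no-regret learner on a convex problem.

**Unbiased estimates with individual learning rates.** Lee et al. (2020) obtain high-probability $\tilde{\mathcal O}(\sqrt{nT})$ regret from unbiased estimates by increasing each index's learning rate separately. Their method is not covered by Assumption 2.1. Theorem 4.1 shows that, in its range of horizons, any method with such a guarantee must sometimes sample against the order of its cumulative unbiased estimates.

**Exploiting regularized leaders.** Gofer and Mansour (2016) use concave potentials to bound the regret of FTRL from below, and we use the same device in Appendix B.4. Braverman et al. (2018) exploit learners that follow their cumulative rewards. Our constructions exploit the error in estimating those rewards.

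**Distributionally robust optimization.** Zhang et al. (2023) obtain square-root rates for group and top-$k$ objectives through implicit exploration, and Carmon and Hausler (2022) do so through clipping. Soma et al. (2022) prove an $\Omega(\sqrt{n/T})$ lower bound for $n$ groups with noisy losses. They also bound the error of an unbiased Tsallis sampler against a fixed saddle point. By Theorem 3.1, square-root bounds of this weaker kind cannot be upgraded to the dual gap for order-preserving samplers and arbitrary no-regret learners.

## 6 Conclusion

For order-preserving bandits, the best guarantee that holds for all no-regret learners has exponent $1/3$ rather than $1/2$ in the range of Theorem 3.1.

Our learners are built for the given bandit, which the hypothesis of Roux et al. allows. We do not claim the same bound for a particular learner such as gradient descent. Estimators with data-dependent baselines and the remaining factor $\log^{1/3}N$ are left open. So is the optimal gap for general $n$ when $T>N^3$.

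## A Auxiliary lemmas

There are finitely many sequences of mini-batches, so all random variables below are integrable. Under the hypotheses of Theorems 3.1 and 4.1, $N$ is large, $|A|,|B|\ge n/3\ge k$, and

$$
\max\{N,\sqrt T\}\le 1/q\le c_0^{-1/6}\sigma,\qquad \sigma\le c_0^{-1/3}T. \tag{4}
$$

**Lemma A.1.** *Fix an index $j$. Suppose $\ell_{t,j}=(c_t-q/\pi_{t,j})_+$ with predictable $c_t\in\{1/2,1\}$. Let $z$ count the rounds with $c_t=1/2$ and $\ell_{t,j}=0$. There is a random variable $\xi_j\ge0$ with $\mathbb E\xi_j\le1/q$ such that, for all $t\le T$,*
$$X_{t,j}\le\sum_{s\le t}c_s+\frac{bz}2+\xi_j .$$

*Proof.* We drop the index $j$. If $\ell_t=0$, then $\hat\ell_t\le b$. These rounds therefore add at most $bz/2$ to $\sum_s(\hat\ell_s-c_s)$.

If $\ell_t>0$, then $\pi_t>q$. Hence $q(\hat\ell_t-\ell_t)\le1$, and the conditional variance of $\hat\ell_t$ is at most $1/\pi_t$. Since $e^y\le1+y+y^2$ for $y\le1$, the conditional mean of $e^{q(\hat\ell_t-c_t)}$ is at most $e^{q^2/\pi_t}e^{-q^2/\pi_t}=1$.

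Let $\xi_j$ be the largest partial sum of $\hat\ell_t-c_t$ over the rounds with $\ell_t>0$, including the empty sum. Ville's inequality gives $\mathbb P(\x i_j\ge y)\le e^{-qy}$, and integrating proves the claim. ∎

**Lemma A.2.** *Let $\sqrt T\le\sigma\le10^{-5}T$. Let $M$ be a real martingale with $M_0=0$ and increments bounded above by $\sigma$. Let $\nu\le T$ be a stopping time with $|M_t|<\sigma$ for $t<\nu$.*

*Suppose that some rounds are predictably marked active, and that $\pi_t>0$ is predictable. In each active round with $\pi_t\le1/2$, suppose that $|M_t-M_{t-1}|\ge1/(8\pi_t)$ with conditional probability at least $\pi_t$. Then the number $V$ of active rounds up to $\nu$ satisfies*
$$
\mathbb EV\le0.011\,T+\frac{10^5\sigma^2}{T}\,\mathbb E\sum_{t\le\nu}\pi_t .
$$

*Proof.* Let $h(y)=y^2$ for $|y|\le2\sigma$, and $h(y)=4\sigma|y|-4\sigma^2$ otherwise. Since $\mathbb EM_\nu=0$ and $M_\nu\le2\sigma$,
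$$\mathbb Eh(M_\nu)\le4\sigma\,\mathbb E|M_\nu|=8\sigma\,\mathbb E(M_\nu)_+\le16\sigma^2 .$$

For $|y|<\sigma$ we have
$$h(y+y')-h(y)-h'(y)y'\ge\min\{y'^2,\sigma|y'|\}.$$
This is an equality for $|y'|\le\sigma$, and follows from convexity for larger $|y'|$.

Put $\pi_*=T/(10^5\sigma^2)\le1/2$. The conditional drift of $h(M_t)$ is always non-negative. In an active round $t\le\nu$ with $\pi_t\le\pi_*$, it is at least
$$\min\{1/(64\pi_t),\ \sigma/8\}\ge1/(64\pi_*).$$
The expected number of such rounds is thus at most $1024\sigma^2\pi_*\le0.011\,T$. The number of rounds $t\le\nu$ with $\pi_t>\pi_*$ is at most $\sum_{t\le\nu}\pi_t/\pi_*$. ∎

For the next lemma, define

$$
Y_{t,j}=\sum_{s\le t}\Big(\frac12-\ell_{s,j}\Big),\qquad H=\max_{p\in\mathcal S_{n,k}}\langle Y_T;p\rangle,\qquad G=H+\frac1{4k}\sum_{j\in B}\sum_{t\le\nu_j}1_{j\in I_t}.
$$

In both applications, at least $k$ indices of $A$ have $Y_{T,j}\ge0$ in every run. Using them to complete a set to size $k$ gives

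$$
H\ge\frac1k\sum_{j\in J}(Y_{T,j})_+\qquad\text{for all }J\subset B\text{ with }|J|\le k. \tag{5}
$$

Averaging over $J$ shows that $H$ is at least the average of $(Y_{T,j})_+$ over $B$.

**Lemma A.3.** *Let $b\in\{0,1\}$. Run the tests and select the targets as in Algorithm 1, without the safeguard. Let all other costs be predictable and such that (5) holds. If $\mathbb EG\le\delta\sigma$, then the expected number of targets is at least $k/6$.*

*Proof.* Draw $j$ uniformly from $B$, independently of the run. Then
$$\mathbb E\sum_{t\le\nu_j}\pi_{t,j}\le\frac{4k\delta\sigma}{|B|}\le\frac{12\delta\sigma}N .$$

During the test, the increments of $M_{t,j}$ are at most $1/q\le\sigma$. Call a round active if the cost of $j$ is $3/4$. If $j$ is sampled in an active round with $\pi_{t,j}\le1/2$, the increment has absolute value
$$|3/4-b|\,(1/\pi_{t,j}-1)\ge1/(8\pi_{t,j}).$$
Lemma A.2 and $\sigma^3=NT^2$ give $\mathbb EV\le0.011\,T+0.012\,T\le T/32$. So $\mathbb P(V\ge T/4)\le1/8$.

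If $V<T/4$ and $|M_{\nu_j,j}|<\sigma$, then $\nu_j=T$ and $Y_{T,j}\ge T/4$. By (5), this has probability at most $4\delta\sigma/T\le1/8$. Therefore $r:=\mathbb P(|M_{\nu_j,j}|<\sigma)\le1/4$.

With $r_+=\mathbb P(M_{\nu_j,j}\ge\sigma)$, optional stopping gives
$$0=\mathbb EM_{\nu_j,j}\le2\sigma r_++\sigma r-\sigma(1-r-r_+).$$
Hence $r_+\ge1/6$. If $C$ indices have $M_{\nu_j,j}\ge\sigma$, the number of targets is $\min\{k,C\}\ge kC/|B|$. Its mean is at least $kr_+\ge k/6$. ∎

## B Proofs of the main results

### B.1 Proof of Theorem 3.1

**Reduction to two baselines.** If $b\le1/2$, use costs $b+(1-b)\ell'$ with $\ell'\in[0,1]^n$. The estimates are then ordered like those of $\ell'$ with baseline $0$. If $b>1/2$, use costs $b\ell'$, whose estimates are ordered like those of $\ell'$ with baseline $1$.

Each substitution multiplies the gap and the regret by a factor in $[1/2,1]$. It thus suffices to show $\mathbb E\Delta\ge\delta\sigma/(2T)$ for Algorithm 1 with $b\in\{0,1\}$.

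**The learner's regret.** The regret equals $\sum_t\langle u-w_t;a_t\rangle$, and each term lies in $[0,1]$. The safeguard therefore ensures worst-case regret $16\sqrt{NT}$.

Without the safeguard, $\pi_{t,j}(u_j-w_{t,j})$ is at most $Q$ for a target and at most $q$ for any other index. Since $T\le N^3$, each term has conditional mean at most $Nq+Q\le7\sqrt{N/T}$. Using $e^y\le1+2y$ on $[0,1]$, we get $\mathbb Ee^{R^w_T}\le e^{14\sqrt{NT}}$.

So the safeguard is triggered with probability at most $e^{-\sqrt{NT}}\le\delta\sigma/(2T)$. As $0\le\Delta\le1$, it remains to prove $T\,\mathbb E\Delta>\delta\sigma$ without the safeguard.

For problem (2),
$$T\Delta=H+\frac1{4k}\sum_t|I_t\cap B|\ge G .$$
Suppose, toward a contradiction, that $\mathbb EG\le\delta\sigma$.

**Use of the order.** For $j\in A$, we have $z/2\le Y_{T,j}$ in Lemma A.1. Thus $X_{t,j}-t/2\le\xi_j+Y_{T,j}$ for all $t$. Set
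$$\zeta=\frac2{|A|}\sum_{j\in A}(\xi_j+Y_{T,j}).$$
The uniform distribution on $A$ belongs to $\mathcal S_{n,k}$, so $\mathbb E\zeta\le2/q+2\delta\sigma$.

Suppose $\pi_{s,i}\ge Q$. By Assumption 2.1, at most $k/Q=n/6\le|A|/2$ indices have a smaller cumulative estimate than $i$. At least half of $A$ therefore has $X_{s-1,j}\ge X_{s-1,i}$, which gives $X_{s-1,i}\le(s-1)/2+\zeta$. Equivalently,

$$
\pi_{s,i}\ge Q\quad\Longrightarrow\quad Y_{s-1,i}\ge M_{s-1,i}-\zeta. \tag{6}
$$

**From estimation error to loss.** For a target $i$, let $\kappa_i$ be the first $t\ge\nu_i$ with $M_{t,i}\le0$, or $T$ if there is none. We claim that

$$
(Y_{T,i})_+\ge M_{\kappa_i,i}/8-\zeta-1/Q. \tag{7}
$$

This is immediate if $M_{\kappa_i,i}\le0$. Otherwise, $\kappa_i=T$ and $M_{t,i}>0$ on $[\nu_i,T]$. After $\nu_i$, a round with zero cost increases $M_{t,i}$ by at most $1$, and a round with positive cost increases it by at most $1/Q$. There are two cases.

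- If no round after $\nu_i$ has positive cost, then $Y_{T,i}\ge T/4$ and $M_{T,i}\le2\sigma+T\le2T$. This gives (7).
- Otherwise, let $s$ be the last such round. Then $M_{T,i}\le M_{s-1,i}+1/Q+T-s$. By (6) and $M_{s-1,i}>0$,
$$
Y_{T,i}\ge M_{s-1,i}-\zeta-\frac14+\frac{T-s}2\ge\frac{M_{T,i}}2-\zeta-\frac1Q ,
$$
which also gives (7).

**Conclusion.** Whether $i$ is a target is known at time $\nu_i$. Optional stopping therefore yields
$$\mathbb E[1_{i\text{ target}}M_{\kappa_i,i}]=\mathbb E[1_{i\text{ target}}M_{\nu_i,i}]\ge\sigma\,\mathbb P(i\text{ is a target}).$$
Combining (5), (7) and Lemma A.3,
$$
\mathbb EG\ge\frac\sigma{48}-\frac2q-2\delta\sigma-\frac N6 .
$$
By (4), the right side exceeds $\delta\sigma$, a contradiction. ∎

### B.2 Proof of Proposition 3.2

This is the standard exponential-weights analysis. Let $\eta=\gamma^2/N$ and $\psi(p)=\sum_ip_i\log(np_i)$, so that $0\le\psi\le\log N$ on $\mathcal S_{n,k}$. Define
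$$\Psi(x)=\min_{p\in\mathcal S_{n,k}}\{\langle x;p\rangle+\psi(p)/\eta\}.$$
Let $\tilde p_t$ be the minimizer at $X_{t-1}$. The bandit plays $p_{t,i}=(1-\gamma)\tilde p_{t,i}+\gamma/n$.

By optimality of $\tilde p_t$ and the Gibbs variational formula,
$$
\Psi(X_t)-\Psi(X_{t-1})\ge-\frac1\eta\log\sum_i\tilde p_{t,i}e^{-\eta\hat\ell_{t,i}}\ge\langle\hat\ell_t;\tilde p_t\rangle-\frac\eta2\sum_i\tilde p_{t,i}\hat\ell_{t,i}^2 .
$$
The last sum has conditional mean at most $2N$. Summing over $t$ gives
$$
\mathbb ER_T^p\le\gamma T+\frac{\log N}\eta+\eta NT+\mathbb E\max_{p\in\mathcal S_{n,k}}\langle M_T;p\rangle .
$$

Since $\pi_{t,i}\ge\gamma/N\ge\eta$, we have $\mathbb Ee^{\eta M_{T,i}}\le e^{\eta^2NT/\gamma}$. The Gibbs formula and Jensen's inequality then bound the last term by $\log N/\eta+\eta NT/\gamma$. Each of the five resulting terms is at most $\gamma T$. The bound on the gap follows from (1). ∎

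### B.3 Proof of Theorem 4.1

**The adversary.** Let $m=\lceil\log_2T\rceil$. Since $k(m+1)\le n/3$, we can choose $k$ disjoint pools of $m$ *guards* in $A$, leaving at least $k$ indices of $A$ unused. Assign the pools to the targets in order of selection.

The tests, the selection of targets and Line 4 are as in Algorithm 1, with no safeguard. Each index of $A$ follows the rule of Lemma A.1, with $c_t=1$ when it is on duty and $c_t=1/2$ otherwise. The unused indices ensure (5).

Consider a target $i$ with guards $g_1,\dots,g_m$. Put $t_0=\nu_i$, and let $t_r$ be the first $t\ge t_{r-1}$ with $X_{t,g_r}\ge X_{t,i}$. Guard $g_r$ is on duty in the rounds $t_{r-1}<t\le t_r$. The target has cost $0$ while one of its guards is on duty, and cost $1/2$ afterwards.

**The bandit's cost.** A guard on duty has a smaller estimate than its target, so its probability is at least as large. Each such pair therefore contributes at least $-q/k$ to $\sum_jp_{t,j}(\ell_{t,j}-1/2)$. An index under test contributes at least $p_{t,j}/4-q/k$. Every other index contributes at least $-q/k$. Hence

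$$
\mathbb ER_T^p\ge\mathbb EG-NqT=\mathbb EG-\sqrt{NT}. \tag{8}
$$

**The target's lead.** While the target has cost zero, $M_{t,i}\ge\sigma$ is constant and $Y_{t,i}$ grows by $1/2$ per round. If the horizon ends before the last guard is relieved, then $Y_{T,i}\ge T/4\ge\sigma$.

Otherwise, Lemma A.1 gives, for each $r$,
$$
\sigma-Y_{t_r,i}\le X_{t_r,i}-\frac{t_r}2\le\frac{t_r-t_{r-1}}2+\xi_{g_r}=Y_{t_r,i}-Y_{t_{r-1},i}+\xi_{g_r}.
$$
Rearranging,
$$\sigma-Y_{t_r,i}\le\tfrac12\big(\sigma-Y_{t_{r-1},i}+\xi_{g_r}\big).$$
Initially, $\sigma-Y_{t_0,i}\le T\le2^m$. So in both cases
$$Y_{T,i}\ge\sigma-1-\sum_{r=1}^m2^{r-m-1}\xi_{g_r}.$$
For each fixed pool, the last sum has mean at most $1/q$.

If $\mathbb EG\le\delta\sigma$, then (5) and Lemma A.3 give $\mathbb EG\ge(\sigma-1)/6-1/q>\delta\sigma$, a contradiction. Thus $\mathbb EG>\delta\sigma$, and (4) and (8) complete the proof. ∎

### B.4 Proof of Theorem 4.2

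**Notation.** After exchanging the indices if necessary, $\varphi(0)\le1/2$. In this proof, put $\sigma=T^{2/3}$, $q=T^{-1/2}$ and $\Lambda=T^{4/5}$. Write $\pi_t=p_{t,2}$, let $\chi_t$ indicate that index 2 is sampled, and let $S=\sum_t\chi_t$. Define
$$d_t=X_{t,2}-X_{t,1},\qquad D_t=\sum_{s\le t}(\ell_{s,2}-\ell_{s,1}),\qquad M_t=d_t-D_t,$$
$$
\Phi(d)=\int_0^d\min\{\varphi(y),1/2\}\,dy,\qquad d^*=\sup\big(\{0\}\cup\{d\in[0,T/4]:\varphi(d)\ge q\}\big).
$$
The function $\Phi$ is concave and increasing. Let $\alpha=4\Phi(d^*)/T$.

**Rules that explore too much.** Suppose $\Phi(d^*)\ge\delta\sigma$. Take the constant costs $(0,1)$, for which every learner has zero regret and $T\Delta=S$.

Until $d_t$ reaches $d^*$, the martingale $d_t-t$ has conditional variance at most $1/q$ per round. By Chebyshev's inequality, $d_t$ reaches $d^*$ with probability at least $1/2$. By concavity, each sample of index 2 raises $\Phi(d_t)$ by at most one. Thus $\mathbb ES\ge\delta\sigma/2$, as required.

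**The game.** Now suppose $\Phi(d^*)<\delta\sigma$, so that $\alpha\le4\delta T^{-1/3}$. Both $\alpha\Lambda$ and $\alpha^2T$ are $o(\sqrt T)$.

Concavity gives $\Phi(d)\ge\alpha d$ on $[0,T/4]$. Beyond $d^*$, the slope of $\Phi$ is at most $q$ if $d^*<T/4$, and at most $\alpha$ otherwise. Therefore

$$
\Phi(d')-\Phi(d)\le\alpha\big(\max\{d',T/4\}-d\big)+qd'\qquad(0\le d\le d'). \tag{9}
$$

Take the costs $\ell_1(w)=\frac12+\alpha(\frac12-w)$ and $\ell_2(w)=w$. With $v=(1+\alpha)/2$ and $\mu=\alpha/(1+\alpha)$, the sampled cost is $\frac12+(\chi_t-\mu)v(2w_t-1)$. It follows that

$$
T\Delta=v|S-\mu T|+\max\{\mu D_T,-(1-\mu)D_T\}\ge\tfrac12|S-\mu T|+\tfrac12(-D_T)_+ . \tag{10}
$$

**The learner.** Let $\tau$ be the first $t$ with $d_t\ge v(T-t)+\sqrt T$, or $T$ if there is none. Through round $\tau$, play $w_t=1$ if $\pi_t\ge q$, and $w_t=0$ otherwise. After $\tau$, play $0$.

As a safeguard, switch to online gradient descent if the running regret exceeds $10\sqrt T$. Gradient descent has regret at most $\sqrt T$ here, so the worst-case regret is at most $12\sqrt T$.

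Before the switch, the regret at time $t$ is

$$
2v\max\Big\{\sum_{s\le t:\,w_s=1}(\mu-\chi_s),\ \sum_{s\le t:\,w_s=0}(\chi_s-\mu)\Big\}. \tag{11}
$$

Also, $d_t$ increases by at most $1/q$ per round, so

$$
d_t\le v(T-t)+3\sqrt T\qquad(t\le\tau). \tag{12}
$$

Suppose, toward a contradiction, that $T\,\mathbb E\Delta\le\delta\sigma$. Then (10) gives $\mathbb E\sum_t\pi_t=\mathbb ES\le6\delta\sigma$.

**Concentration.** We form three sums over the rounds before the switch. Write $\tilde\pi_s=\min\{\pi_s,1/2\}$. The terms are:

1. For $s\le\tau$ with $w_s=1$: $\ \tilde\pi_s\Big(\dfrac{\chi_s}{\pi_s}-\dfrac{(1-v)(1-\chi_s)}{1-\tilde\pi_s}\Big)-v\chi_s$.
2. For $s\le\tau$ with $w_s=0$: $\ \chi_s-\pi_s$.
3. For $s>\tau$ with $d_{s-1}\ge0$: $\ M_s-M_{s-1}=v\chi_s-\pi_s(d_{s-1}-d_s)$.

A term of the first kind has conditional mean $-\alpha(\pi_s-1/2)_+\le0$. The others have conditional mean zero. All conditional second moments are at most $2\pi_s$. By concavity, each term of the first kind is at least $\Phi(d_s)-\Phi(d_{s-1})-v\chi_s$.

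Let $\mathcal E$ be the event that all partial sums of the first kind are at most $\sqrt T$, and all those of the other two kinds lie in $[-\sqrt T,\sqrt T]$. Doob's maximal inequality gives
$$\mathbb P(\mathcal E^c)\le6\,\mathbb ES/T\le T^{-1/3}.$$

Let $\omega$ be the earliest of $\tau$, the switching time, and the first $t$ with $M_t\le-\Lambda$.

**The safeguard is not triggered on $\mathcal E\cap\{M_\omega>-\Lambda\}$.** Work on this event, and consider a time $t$ through which the learner has followed its rule. Let $V_t$ and $U_t$ count the rounds up to $t$ with $w_s=1$ and $w_s=0$, respectively. We bound the two sums in (11).

*First sum.* If $d^*=0$, then $\mu=0$ and the sum is non-positive. Otherwise, let $s_0$ be the earliest of $t$, $\tau$, and the first time that $d_s\ge d^*$. All rounds up to $s_0$ have $w_s=1$, so
$$v\sum_{s\le s_0}\chi_s\ge\Phi(d_{s_0})_+-\sqrt T .$$

- If $d_{s_0}<d^*$, then $V_t=s_0$ and $d_{s_0}\ge vV_t-\Lambda$. Hence $\Phi(d_{s_0})_+\ge\alpha(vV_t-\Lambda)$.
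- If $d_{s_0}\ge d^*$, then $\Phi(d_{s_0})\ge\alpha T/4$. With $t'=\min\{t,\tau\}$, (12) gives $vV_t=(vt'+d_{t'}-M_{t'})/2\le T/4+\alpha T+\Lambda$.

In both cases, $\sum_{s\le s_0}\chi_s\ge\alpha V_t-3\sqrt T$. Since $\mu\le\alpha$, the first sum is at most $3\sqrt T$.

*Second sum.* The rounds up to $\tau$ with $w_s=0$ contain at most $qT+\sqrt T=2\sqrt T$ samples of index 2. This settles the case $t\le\tau$, so let $t>\tau$.

Induction using the third sum gives $|M_s-M_\tau|\le\sqrt T$ and $d_s\ge v(T-s)\ge0$ for $\tau\le s\le t$. Consequently,
$$
vU_t\ge v(t-\tau)\ge d_\tau-d_t-\sqrt T,\qquad vU_t=\frac{vt-d_t+M_t}2\ge\frac T4-d_t-\Lambda .
$$
By concavity, (9) and $d_\tau\le T$,
$$
v\sum_{\tau<s\le t}\chi_s\le\Phi(d_\tau)-\Phi(d_t)+\sqrt T\le\alpha(vU_t+\Lambda)+2\sqrt T .
$$
As $\alpha-\mu\le\alpha^2$, the second sum is at most $8\sqrt T$.

The regret thus stays below $10\sqrt T$, and the learner never switches. In particular, $\omega=\tau$. Since $D_T=D_\tau-v(T-\tau)$, (12) yields

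$$
-D_T\ge M_\omega-3\sqrt T\qquad\text{on }\mathcal E\cap\{M_\omega>-\Lambda\}. \tag{13}
$$

**The estimation error is large.** Let $\nu$ be the earlier of $\omega$ and the first time that $|M_t|\ge\sigma$. Call the rounds with $w_t=1$ active. Sampling index 2 in such a round increases $M_t$ by $1/\pi_t-v$, so Lemma A.2 applies. It gives $\mathbb EV_\nu\le T/32$, and hence $\mathbb P(V_\nu\ge T/4)\le1/8$.

Suppose that $\mathcal E$ holds, $|M_\nu|<\sigma$ and $V_\nu<T/4$. Then $\nu=\tau$. The inequality $d_\tau\ge v(T-\tau)$ would imply $V_\tau\ge T/2-\sigma$, so we must have $\tau=T$. It follows that $-D_T\ge T/4$, which by (10) has probability at most $8\delta\sigma/T$.

Therefore $\mathbb P(|M_\nu|\ge\sigma)\ge1/2$, and
$$\mathbb E(M_\omega)_+=\tfrac12\mathbb E|M_\omega|\ge\tfrac12\mathbb E|M_\nu|\ge\sigma/4 .$$

**Conclusion.** Remove from $M$ the estimation errors of index 1 in the rounds with $\pi_t>1/2$. Each removed term is at most $2\pi_t$. The remaining martingale, stopped at $\omega$, has second moment at most $3T^{3/2}$. By the Cauchy–Schwarz inequality,
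$$\mathbb E[(M_\omega)_+1_{\mathcal E^c}]\le\sqrt3\,T^{7/12}+12\delta\sigma .$$
Together with (10) and (13), this gives
$$
2T\,\mathbb E\Delta\ge\frac\sigma4-\sqrt3\,T^{7/12}-12\delta\sigma-3\sqrt T>2\delta\sigma
$$
for $T\ge c_0$, a contradiction. ∎
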